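# Exact Regret Rates for Gaussian Process Bandit Problems at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A player searches $[0,1]^D$ for the maximum of a reward function drawn from a known Gaussian process with an $\alpha$-Hölder covariance. Grünewälder, Audibert, Opper and Shawe-Taylor (2010) determined the worst-case simple regret up to a logarithmic factor when observations are exact. We determine both the simple and the cumulative regret up to constant factors, uniformly in the horizon $T$ and in the level of Gaussian observation noise. At a fixed positive noise level their orders are $T^{-\omega}(\log T)^{-1/2-\omega}$ and $T^{1-\omega}(\log T)^{-1/2}$, where $\omega=\alpha/(2D+2\alpha)$. The results cover all $0<\alpha\le2$ and ask only that the prior mean be continuous.

## 1 INTRODUCTION

Gaussian process (GP) priors are a standard way to share information between the arms of a bandit problem. Grünewälder et al. (2010) asked what can be guaranteed from Hölder continuity of the covariance alone. For exact observations they proved an upper bound of order $T^{-\alpha/2D}\sqrt{\log T}$ on the simple regret. For $\alpha\le1$ they gave a lower bound of order $T^{-\alpha/2D}/\sqrt{\log T}$. They left noisy rewards, and strategies that exploit while exploring, for future work.

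Both extensions arise when one tunes a system that is already in service. Each trial gives only an estimate of performance, and a poor setting has a cost while it is being tried. The player must decide where to look and also how long to stay.

Several works treat these extensions. Srinivas et al. (2010) bound the cumulative regret through the information gain, and Contal and Vayatis (2016) extend this approach to rough processes by chaining. Closest to our setting, Shekhar and Javidi (2018) bound both regrets with high probability in terms of a near-optimality dimension. When that dimension takes its largest value, their bounds for noisy observations have the polynomial orders found below, up to polylogarithmic factors.

The exact rates cannot follow from regularity of the sample paths alone. With fixed noise, the minimax cumulative regret over $(\alpha/2)$-Hölder functions is at least of order $T^{1-\omega}$ (Kleinberg, 2004; Bubeck et al., 2011), which exceeds our rate. We use two further properties of Gaussian priors. First, an arm that is rarely among the best seldom wins by much, so the player can afford to overlook some good arms. This is related to the multiple peaks phenomenon (Chatterjee, 2008; Ding et al., 2015). Second, after relatively few observations, an arm can beat a short list of candidates only by lying many posterior standard deviations above its mean. A sequential test detects such deviations cheaply.

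## 2 MAIN RESULTS

Let $X=[0,1]^D$, $0<\alpha\le2$ and $L_k>0$. Let $\mathcal P$ be the class of GP priors on $X$ with a continuous mean $\mu$ and a covariance $k$ such that

$$|k(x,x)-k(x,y)|\le L_k\|x-y\|_\infty^\alpha\qquad(x,y\in X).\tag{1}$$

This is Assumption (A2) of Grünewälder et al. (2010). For $\alpha>2$ it would force the centered process to be constant in $x$.

Observations carry Gaussian noise of variance $\sigma^2\ge0$. Let $\mathcal S_T$ and $\mathcal R_T$ be the suprema over $\mathcal P$ of the optimal expected simple and cumulative regret in $T$ rounds (see Section 4.1).

**Theorem 2.1** *Put $s^2=\sigma^2/(2L_k)$, $\Lambda=\log\big(e+T/(1+s^2)\big)$ and $\omega=\alpha/(2D+2\alpha)$. For all $T\ge1$ and $\sigma\ge0$,*

$$\mathcal S_T\asymp\sqrt{\frac{L_k}{\Lambda}}\,\min\Big\{1,\ \Big(\frac1T\Big)^{\frac{\alpha}{2D}}+\Big(\frac{s^2}{T\Lambda}\Big)^{\omega}\Big\},$$

$$\mathcal R_T\asymp T\sqrt{\frac{L_k}{\Lambda}}\,\min\Big\{1,\ \Big(\frac\Lambda T\Big)^{\frac{\alpha}{2D}}+\Big(\frac{s^2}{T}\Big)^{\omega}\Big\}.$$

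*The implied constants depend only on $D$ and $\alpha$. The lower bounds hold already for centered priors.*

For fixed $L_k$ and $\sigma$, the orders as $T\to\infty$ are as follows.

| | $\mathcal S_T$ | $\mathcal R_T$ |
|---|---|---|
| $\sigma>0$ | $T^{-\omega}(\log T)^{-1/2-\omega}$ | $T^{1-\omega}(\log T)^{-1/2}$ |
| $\sigma=0$ | $T^{-\alpha/2D}(\log T)^{-1/2}$ | $T^{1-\alpha/2D}(\log T)^{\alpha/2D-1/2}$ |

Theorem 4.1 of Grünewälder et al. (2010) concerns the lower left entry. Our strategy plays the arm it recommends, so our bound applies to their regret, where it saves a factor $\log T$ and removes the term involving the mean. The main contribution here is the other three entries, together with the full transition between the rows.

As in their work, the hardest prior depends on the horizon. Particular priors allow faster rates, for example Brownian motion (Calvin, 1997) and smooth stationary processes (Scarlett, 2018; Zheng, 2026). Those results, and bounds for a fixed function in a reproducing kernel Hilbert space (Bull, 2011), do not give guarantees that are uniform over $\mathcal P$.

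## 3 BACKGROUND

Dividing rewards by $\sqrt{2L_k}$, we assume from now on that $L_k=1/2$ and $\sigma=s$. Write

$$\rho(x,y)=\|x-y\|_\infty^{\alpha/2},\qquad p=2D/\alpha\ge1 .$$

Then $\rho$ is a metric in which $X$ has diameter one, and $\omega=1/(p+2)$. The letters $c$ and $C$, also in exponents, denote positive constants that depend only on $D$ and $\alpha$ and may change between occurrences.

**Lemma 3.1** *If $z_i\in X$ and $w_i\in[0,1]$ satisfy $\rho(z_i,z_j)\ge\max(w_i,w_j)$ for $i\ne j$, then $\sum_iw_i^p\le2^D$.*

PROOF. The open cubes with centers $z_i$ and sides $w_i^{2/\alpha}$ are disjoint, have volumes $w_i^p$, and lie in $[-\frac12,\frac32]^D$. □

### 3.1 GAUSSIAN PROCESSES

Let $r$ be the reward process and $f=r-\mu$. By (1), $\operatorname{Var}(f(x)-f(y))\le\rho(x,y)^2$. We work with a continuous version of $f$.

#### 3.1.1 Metric Entropy Bound for the Modulus of Continuity

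Let $\mathcal N(t)$ be the $t$-packing number of $(X,\rho)$. Lemma 3.1 gives $\mathcal N(t)\le2^Dt^{-p}$ for $t\le1$. Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) then yields, for $0<\delta\le1$,

$$\mathbb E\sup_{\rho(x,y)\le\delta}|f(x)-f(y)|\le C\int_0^\delta\sqrt{\log\mathcal N(t)}\,dt\le C\delta\sqrt{\log(e/\delta)}.\tag{2}$$

By (2) and Gaussian concentration, $\operatorname{osc}f=\sup f-\inf f$ has second moment at most $C$.

#### 3.1.2 Inequalities

Let $\bar\Phi$ be the standard normal upper tail. We use two classical facts.

- **Isoperimetry** (Borell, 1975). If $\Psi$ is an $a$-Lipschitz function of a standard Gaussian vector and $\mathbb P(\Psi>0)=\bar\Phi(b)$, then $\mathbb P(\Psi>t)\le\bar\Phi(b+t/a)\le e^{-bt/a}\bar\Phi(b)$ for $t\ge0$.
- **Gebelein's inequality** (Gebelein, 1941). If $G,G'$ are jointly Gaussian with correlation $\kappa$, then square-integrable functions of $G$ and of $G'$ have correlation at most $|\kappa|$ in absolute value.

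The next lemma bounds the price of overlooking good arms. A maximum over the empty set is $-\infty$.

**Lemma 3.2** *Let $K>Q\ge3$ be integers and let $\bar\Phi(b)=1/Q$. Let $M_1,\dots,M_K$ be $a$-Lipschitz functions of a standard Gaussian vector, with order statistics $M_{(1)}\ge\dots\ge M_{(K)}$. There is a set $H$ of at most $Q^2$ indices, determined by their joint law, such that*

$$\mathbb E\Big(\max_{l\notin H}M_l-M_{(i+1)}\Big)_+\le\frac{4a}{b}\log(1+i)\qquad(0\le i\le Q).$$

PROOF. Let $H=\{l:\mathbb P(M_l>M_{(Q+1)})>1/Q\}$. These probabilities sum to at most $Q$, so $|H|\le Q^2$. The case $i=0$ is trivial.

For $1\le i\le Q$, put $q_l=\mathbb P(M_l>M_{(i+1)})$. Then $\sum_lq_l\le i$, and $q_l\le1/Q$ for $l\notin H$. The function $M_l-M_{(i+1)}$ is $2a$-Lipschitz. Isoperimetry and a union bound give

$$\mathbb P\Big(\max_{l\notin H}M_l-M_{(i+1)}>t\Big)\le\min\{1,\ i\,e^{-bt/(2a)}\}.$$

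The integral over $t\ge0$ is $2a(1+\log i)/b$, and $1+\log i\le2\log(1+i)$. □

#### 3.1.3 The Posterior Process

After adaptively chosen observations $y_t$, the posterior is Gaussian. Its mean and covariance are the same as if the realized arms had been fixed in advance. The posterior variance of a linear functional $\Psi(r)$ is therefore the minimum of $\operatorname{Var}(\Psi(r)-\sum_tc_ty_t)$ over coefficients $c_t$, computed for that fixed design. In particular, posterior increments still have standard deviation at most $\rho$, and the posterior standard deviation is 1-Lipschitz for $\rho$.

## 4 THE NOISY BANDIT GAME WITH A GAUSSIAN PROCESS PRIOR

### 4.1 GAME DEFINITION

The player knows the prior, $s$ and $T$, and may randomize. In round $t$ the player selects $x_t\in X$ and sees $y_t=r(x_t)+sw_t$. The $w_t$ are independent standard normal variables, independent of $r$. At the end the player recommends an arm $\hat x$. With $r^*=\max_Xr$, the simple and cumulative regrets are

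$$\mathbb E[r^*-r(\hat x)]\qquad\text{and}\qquad\mathbb E\sum_{t=1}^T[r^*-r(x_t)].$$

Taking the infimum over strategies and then the supremum over $\mathcal P$ defines $\mathcal S_T$ and $\mathcal R_T$.

We state both bounds in terms of a scale $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0$ is small and depends only on $D$ and $\alpha$. Put

$$u=\sqrt{\log(1/\varepsilon)},\qquad N=\varepsilon^{-p},\qquad v=\frac{s^2}{\varepsilon^2u^2},\qquad n=N(1+v).\tag{3}$$

We show that reaching simple regret of order $\varepsilon/u$ takes order $n$ plays, and that these plays cost order $n\varepsilon u$ in cumulative regret. Appendix A converts this into Theorem 2.1.

### 4.2 THE STRATEGY

Set

$$\eta=\varepsilon/u^2,\qquad A=\sqrt{4p+10},\qquad\beta=Au,\qquad n_*=\max\{1,\lceil s^2/\eta^2\rceil\}.$$

To *measure* an arm means to play it $n_*$ times and average the results. A measurement has noise variance at most $\eta^2$, and $n_*\le u^6n/N$. All ties are broken by a fixed rule.

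**Discretization.** Divide $X$ into $\lceil\eta^{-2/\alpha}\rceil^D$ equal closed cubes. Let $F_0$ consist of one maximizer of $\mu$ from each cube. Then $|F_0|\le Nu^C$, and a $\rho$-ball of radius $3\varepsilon u$ contains at most $u^C$ points of $F_0$. We only use arms from

$$F=\{x\in F_0:\ \mu(y)-\mu(x)\le\beta\rho(x,y)\text{ for all }y\in F_0\}.$$

This set contains a maximizer of $\mu$, and $\mu$ is $\beta$-Lipschitz on it.

**Stage 1: localization.** This is elimination on nested nets, in the style of Kleinberg et al. (2008) and Shekhar and Javidi (2018). Let $\delta_i=2^{-i}$, and choose $J$ with $\varepsilon u\le\delta_J<2\varepsilon u$. Start from $U_0=F$ and $Z=\emptyset$. For $i=0,\dots,J$:

1. While some point of $U_i$ is farther than $\delta_i$ from every point of $Z$, add one such point to $Z$. For $x\in U_i$, let $z_i(x)$ be a nearest point of $Z$.
2. Play each $z\in z_i(U_i)$ until it has been played $n_i=\max\{1,\lceil s^2/\delta_i^2\rceil\}$ times in total. Let $\bar y_i(z)$ be the average of these observations.
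3. Put $\hat r_i(x)=\bar y_i(z_i(x))+\mu(x)-\mu(z_i(x))$ and
$$U_{i+1}=\{x\in U_i:\hat r_i(x)\ge\max\nolimits_{U_i}\hat r_i-4\beta\delta_i\}.$$

All later plays are in $U=U_{J+1}$.

**Stage 2: decorrelation.** For the current posterior covariance $k'$, put

$$\tau(x)^2=k'(x,x)+\eta^2,\qquad\kappa(x,y)=\frac{k'(x,y)}{\tau(x)\tau(y)}.$$

While some $y\in U$ has $\sum_{x\in U}\kappa(x,y)^2>N^{1/4}$, measure $y$ and update the posterior. Conditioning to reduce average correlation is an idea used in the rounding of semidefinite programs (Barak et al., 2011).

Let $\mathcal H$ be the history at the end of this stage. From here on, $\tau$, $\kappa$ and the posterior mean $m$ refer to $\mathcal H$ and are not updated. Write $\xi=r-m$.

**Clusters and classes.** Let $\theta=1/(8A+4)$. Repeatedly take an unassigned $z\in U$ with the largest $\tau(z)$. Assign to its cluster $\Gamma_z$ all unassigned $x\in U$ with $\rho(x,z)\le\theta\tau(z)$, and call $z$ the center. Since $\tau$ is 1-Lipschitz,

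$$(1-\theta)\tau(z)\le\tau(x)\le\tau(z)\qquad(x\in\Gamma_z).\tag{4}$$

For $j\in\mathbb Z$, put $\varepsilon_j=2^j\varepsilon$. The class $\mathcal Z_j$ consists of the centers with $\varepsilon_j/2<\tau(z)\le\varepsilon_j$.

Given $\mathcal H$, the variables $M_z=\max_{\Gamma_z}r$ for $z\in\mathcal Z_j$ are $\varepsilon_j$-Lipschitz functions of a standard Gaussian vector. Let $Q=\lceil N^{1/4}\rceil$. If $|\mathcal Z_j|>Q$, let $H_j\subset\mathcal Z_j$ be the set given by Lemma 3.2. Otherwise let $H_j=\mathcal Z_j$.

Finally, let $B$ consist of the $\lceil N^{3/4}\rceil$ arms of $U$ with the largest values of $m+u\tau/2$. If $U$ has fewer arms, let $B=U$.

**Stage 3: screening.** Keep a short list $S$, consisting at first of $B$ and all clusters with centers in $\bigcup_jH_j$. Measure each arm once when it enters $S$, and call the result $\tilde r(x)$. Put

$$\pi_j=\min\{1,2^{(p+2)j}\},\quad\Delta_j=\frac{u\varepsilon_j}{16},\quad v_j=\frac{s^2}{\Delta_j^2},\quad h_j=1+\max(j,0).$$

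Process the nonempty classes in decreasing order of $j$. At the start of class $j$, record $q_j=\max_S\tilde r$. For each $z\in\mathcal Z_j$, draw an independent Bernoulli variable $\chi_z$ with mean $\pi_j$. Test $z$ if

$$\chi_z=1\quad\text{and}\quad\max\nolimits_{\Gamma_z}m\ge q_j-2\beta\varepsilon_j.\tag{5}$$

The test plays $z$ repeatedly, obtaining $y_1,y_2,\dots$. It stops and *rejects* at the first $t\le n_*$ with

$$\sum_{i=1}^t\big(y_i-m(z)-2\Delta_j\big)<-h_jv_j\Delta_j .$$

If there is no such $t$, it *accepts*, and $\Gamma_z$ is added to $S$. This is a truncated one-sided test of Wald (1945), of the kind used for sparse recovery by Malloy and Nowak (2014).

At the end, recommend a maximizer $\hat x$ of $\tilde r$ on $S$. If Stage 3 is about to exceed $(C_1+2)n$ plays, where $C_1$ is the constant in (8) below, abort and recommend any arm of $U$.

### 4.3 GUARANTEE ON THE PERFORMANCE OF THE STRATEGY

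**Theorem 4.1** *For every prior in $\mathcal P$, every $s\ge0$ and every $\varepsilon\le\varepsilon_0$, the strategy makes at most $Cn$ plays, and*

$$\mathbb E[r^*-r(\hat x)]\le C\frac\varepsilon u,\qquad\mathbb E\sum_t[r^*-r(x_t)]\le Cn\varepsilon u,$$

*where the sum runs over the plays made.*

PROOF. By (2) and the choice of $F_0$,

$$\mathbb E\big[r^*-\max\nolimits_{F_0}r\big]\le C\eta\sqrt{\log(e/\eta)}\le C\varepsilon/u.$$

Once the number of plays is bounded by $Cn$, it therefore suffices to prove both estimates for the gap $g(x)=\max_{F_0}r-r(x)$. On $F$ we always have $0\le g\le\beta+\operatorname{osc}f$.

Draw the noise in advance, with independent sequences for each arm and each use (Stage 1, Stage 2, testing, and measuring in Stage 3). Then $\bar y_i(x)$ and $\tilde r(x)$ are defined even for arms that are never played.

A centered Gaussian variable exceeds $\beta$ standard deviations in absolute value with probability at most $2\varepsilon^{2p+5}$. A union bound over $N^2u^C$ such variables thus costs at most $\varepsilon^4$. In particular, the event

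$$\mathcal E_1=\big\{|f(x)-f(y)|\le\beta\rho(x,y)\text{ and }|\bar y_i(x)-r(x)|\le\beta\delta_i\text{ for all }x,y\in F_0,\ i\le J\big\}$$

has probability at least $1-\varepsilon^4$. We now treat the stages in turn.

**Proposition 4.2** *Stage 1 makes at most $Cn$ plays, and afterwards $\eta\le\tau\le3\varepsilon u$ on $U$. On $\mathcal E_1$:*

- *$r$ is $2\beta$-Lipschitz on $F$;*
- *$U$ contains a maximizer of $r$ on $F_0$, and $g\le C\varepsilon u^2$ on $U$;*
- *the gaps of the plays of Stage 1 sum to at most $Cn\varepsilon u$.*

PROOF. After level $i$, the set $Z$ is $\delta_i$-separated, so $|Z|\le2^D\delta_i^{-p}$. The number of plays is at most $2^D\delta_J^{-p}n_J\le2^Dn$. For $x\in U$, predicting $r(x)$ from $\bar y_J(z_J(x))$ shows that its posterior variance is at most $2\delta_J^2\le8\varepsilon^2u^2$. This gives the bounds on $\tau$.

Now assume $\mathcal E_1$. Both $\mu$ and $f$ are $\beta$-Lipschitz on $F$. A maximizer $x^*$ of $r$ on $F_0$ satisfies $\mu(y)-\mu(x^*)\le f(x^*)-f(y)$ for all $y\in F_0$, so $x^*\in F$. Since $|\hat r_i-r|\le2\beta\delta_i$ on $U_i$, the arm $x^*$ is never eliminated, and

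$$g\le16\beta\delta_i\quad\text{on }U_i\qquad(0\le i\le J+1).$$

Hence every arm played at level $i$ has gap at most $18\beta\delta_i$.

Consider the first play of each arm in $Z$. If $z'$ is added at level $i$, later than $z$, then $g(z')\le16\beta\delta_i\le16\beta\rho(z,z')$. It follows that $g(z)\le18\beta\rho(z,z')$. Lemma 3.1 with weights $g(z)/(18\beta)$ and Hölder's inequality give

$$\sum_{z\in Z}g(z)\le C\beta|Z|^{1-1/p}\le CN\varepsilon u.$$

At level $i$, each arm receives at most $n_i-1\le s^2/\delta_i^2$ repeat plays. Because $p\ge1$, their gaps sum to at most

$$C\beta s^2\sum_{i\le J}\delta_i^{-p-1}\le Cus^2(\varepsilon u)^{-p-1}\le CNv\,\varepsilon u.\qquad\square$$

In the next three propositions, probabilities and expectations are conditional on $\mathcal H$. The bounds hold for every history.

**Proposition 4.3** *Stage 2 makes at most $n\varepsilon^c$ plays. With probability at least $1-\varepsilon^c$,*

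$$m(x)+\tfrac12u\tau(x)\le\max\nolimits_Br+\beta\eta\qquad\text{for all }x\in U\setminus B.\tag{6}$$

PROOF. During Stage 2, measuring $y$ multiplies $\tau(x)^2$ by at most $1-\kappa(x,y)^2$. Each measurement therefore lowers $\sum_{x\in U}\log(\tau(x)^2/\eta^2)$ by at least $N^{1/4}$. This sum is nonnegative and starts at no more than $|U|\log(9u^6)$. So there are at most $N^{3/4}u^C$ measurements, which use at most $nN^{-1/4}u^C$ plays.

For (6) we may assume $B\ne U$. Take auxiliary independent centered Gaussian variables $\zeta_x$ of variance $\eta^2$, and put $G_x=(\xi(x)+\zeta_x)/\tau(x)$. These variables are standard normal, with correlations $\kappa(x,y)$ for $x\ne y$.

Let $V$ count the $x\in B$ with $G_x\ge u/2$, and let $q=\bar\Phi(u/2)\ge c\varepsilon^{1/8}/u$. Then $\mathbb EV=q|B|$. Gebelein's inequality, Cauchy–Schwarz and the stopping rule of Stage 2 give

$$\operatorname{Var}V\le q|B|\big(1+|B|^{1/2}N^{1/8}\big).$$

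Hence $\mathbb P(V=0)\le2N^{-1/4}/q\le Cu\varepsilon^{1/8}$. Also, $|\zeta_x|\le\beta\eta$ for all $x\in B$ with probability at least $1-\varepsilon^4$.

When this holds and $V>0$, some $x_0\in B$ has $r(x_0)\ge m(x_0)+u\tau(x_0)/2-\beta\eta$. The definition of $B$ then gives (6). □

We turn to Stage 3. A nonempty class satisfies $u^{-2}\le2^j\le6u$, and each cluster has at most $u^C$ arms. Distinct centers satisfy $\rho(z,z')>\theta\max(\tau(z),\tau(z'))$, so Lemma 3.1 gives

$$\sum_j2^{pj}|\mathcal Z_j|\le CN.\tag{7}$$

Since $v_j=256\cdot4^{-j}v$ and $p\ge1$, checking $j<0$ and $j\ge0$ separately shows that

$$\pi_j(1+10h_jv_j)\max(1,2^j)\le C(1+v)2^{pj}.$$

By (7), there is thus a constant $C_1=C_1(D,\alpha)$ with

$$\sum_j\pi_j|\mathcal Z_j|(1+10h_jv_j)\max(1,2^j)\le C_1n.\tag{8}$$

For $z\in\mathcal Z_j$, let $W_t(z)$ be the sum of the first $t$ noise terms reserved for its test, so that $W_t(z)$ has variance $ts^2$. Put

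$$\nu_z=\min\{t\ge1:\ W_t(z)-t\Delta_j<-h_jv_j\Delta_j\}.$$

Call $z$ *ordinary* if $\xi(z)\le\Delta_j$ and $\nu_z\le n_*$. If an ordinary center is tested, it is rejected within $\nu_z$ plays.

**Proposition 4.4** *We have $\mathbb E\sum_j\sum_{z\in\mathcal Z_j}\chi_z\nu_z\max(1,2^j)\le C_1n$. With probability at least $1-\varepsilon^c$, Stage 3 does not abort, and at most $n\varepsilon^c$ of its plays fall outside tests of ordinary centers.*

PROOF. If $s=0$ then $\nu_z=1$. Otherwise, for integers $t\ge2h_jv_j$,

$$\mathbb P(\nu_z>t)\le\mathbb P(W_t(z)\ge t\Delta_j/2)\le e^{-t/(8v_j)}.$$

In both cases $\mathbb E\nu_z\le1+10h_jv_j$, and (8) gives the first claim.

Since $\varepsilon_j\ge\eta$ and $h_j\le C\log u$, we have $n_*\ge v_ju^2/256\ge2h_jv_j$. A center therefore fails to be ordinary with probability at most

$$e^{-u^2/512}+e^{-u^2/2048}\le2\varepsilon^{1/2048}.$$

By Markov's inequality, with probability at least $1-\varepsilon^c$ there are at most $N\varepsilon^{1/4096}$ such centers. Their tests and all measurements of Stage 3 then use at most

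$$n_*u^C\big(N^{3/4}+N\varepsilon^{1/4096}\big)\le n\varepsilon^c$$

plays.

The tests of ordinary centers use at most $\sum_z\chi_z\min(\nu_z,n_*)$ plays. The terms of this sum are independent. Its mean is at most $C_1n$, and its variance is at most $|U|n_*^2\le n^2u^C/N$. By Chebyshev's inequality, it exceeds $(C_1+1)n$ with probability at most $u^C/N$. □

Call $z\in\mathcal Z_j$ *reliable* if $\chi_z=1$ and $W_t(z)+t\Delta_j\ge-h_jv_j\Delta_j$ for all $t$. A reliable center with $\xi(z)\ge3\Delta_j$ cannot be rejected.

Within class $j$, the centers are reliable independently of each other and of $r$, with a common probability $\pi_j'$. Moreover,

$$\pi_j'\ge\pi_j(1-e^{-2h_j}).\tag{9}$$

For $s=0$ this is immediate. For $s>0$ it follows from the maximal inequality for the mean-one martingale $\exp\{-2\Delta_j(W_t(z)+t\Delta_j)/s^2\}$.

Suppose $|\mathcal Z_j|>Q$, and list the centers of this class by decreasing $M_z$. Let $I_j$ be the number that precede the first reliable one, with $I_j=|\mathcal Z_j|$ if none is reliable. When $I_j\le Q$, put

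$$\ell_j=\Big(\max_{z\in\mathcal Z_j\setminus H_j}M_z-M_{(I_j+1)}\Big)_+,$$

with order statistics taken within the class. When $I_j>Q$, put $\ell_j=0$. For classes with $|\mathcal Z_j|\le Q$, put $I_j=\ell_j=0$. Let $\ell=\sum_j\ell_j$.

**Proposition 4.5** *We have $\mathbb E\ell\le C\varepsilon/u$. With probability at least $1-\varepsilon$, $I_j\le Q$ for all $j$.*

PROOF. The reliability indicators in a class are i.i.d. and independent of $r$. Hence $I_j$ is independent of $r$, and $\mathbb P(I_j\ge i)\le(1-\pi_j')^i$. The second claim follows because $\pi_j'\ge u^{-C}$ and there are at most $C\log u$ nonempty classes.

We also have $1+\mathbb EI_j\le1/\pi_j'$ and $\bar\Phi^{-1}(1/Q)\ge cu$. Lemma 3.2, applied conditionally on $I_j$, and Jensen's inequality give

$$\mathbb E\ell_j\le\frac{C\varepsilon_j}u\,\mathbb E\log(1+I_j)\le\frac{C\varepsilon}u\,2^j\log\frac1{\pi_j'}.$$

By (9), the last logarithm is at most $C|j|$ for $j<0$ and at most $2e^{-2(j+1)}$ for $j\ge0$. The series over $j\in\mathbb Z$ therefore converges. □

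Let $\mathcal E_2$ be the event on which (6) holds, the events described in Propositions 4.4 and 4.5 occur, and, for all $x,y\in U$,

$$|\xi(x)|\le\beta\tau(x),\qquad|\xi(x)-\xi(y)|\le\beta\rho(x,y),\qquad|\tilde r(x)-r(x)|\le\beta\eta.$$

Averaging over $\mathcal H$ gives $\mathbb P(\mathcal E_2)\ge1-\varepsilon^c$.

**Proposition 4.6** *On $\mathcal E_1\cap\mathcal E_2$ we have $g(\hat x)\le3\beta\eta+\ell$, and every tested $z\in\mathcal Z_j$ has $g(z)\le8\beta\varepsilon_j+\ell$.*

PROOF. We first show that, once class $j$ has been processed, every reliable $z\in\mathcal Z_j$ has $M_z\le\max_Sr+\beta\eta$. There are three cases.

- If $z$ was not tested, the second condition in (5) failed. Then $M_z\le q_j-\beta\varepsilon_j\le\max_Sr$, since $\varepsilon_j\ge\eta$.
- If $z$ was accepted, then $\Gamma_z\subset S$.
- If $z$ was rejected, then $\xi(z)<3\Delta_j$. Suppose that some $x\in\Gamma_z$ had $r(x)>\max_Br+\beta\eta$. Then $x\notin B$, and (6) gives $\xi(x)>u\tau(x)/2$. By (4),
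$$\xi(z)\ge u\tau(z)\Big(\frac{1-\theta}2-A\theta\Big)=\frac38u\tau(z)>3\Delta_j,$$
which is a contradiction.

The clusters with centers in $H_j$ lie in $S$. By the definition of $\ell_j$, after class $j$ we therefore have

$$M_z\le\max\nolimits_Sr+\beta\eta+\ell_j\qquad\text{for all }z\in\mathcal Z_j.\tag{10}$$

At the end, $r(\hat x)\ge\max_Sr-2\beta\eta$. Since $\max_Ur=\max_{F_0}r$, the first claim follows.

Now consider the start of class $j$. Arms in earlier classes are covered by (10). Any other arm either lies in $B$ or, by (6), satisfies $r(x)\le\max_Br+\beta\eta+\beta\varepsilon_j$. As $\max_Sr\le q_j+\beta\eta$, we obtain

$$\max\nolimits_Ur\le q_j+3\beta\varepsilon_j+\ell.$$

If $z$ is tested, (5) gives $M_z\ge q_j-3\beta\varepsilon_j$. Since $r$ is $2\beta$-Lipschitz on $F$, it follows that $r(z)\ge q_j-5\beta\varepsilon_j$. This proves the second claim. □

We can now finish the proof of Theorem 4.1. Propositions 4.2 and 4.3 and the abort rule bound the number of plays by $Cn$.

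By Cauchy–Schwarz, $\mathbb E[(\beta+\operatorname{osc}f)\mathbf 1_{\mathcal E_1^c}]\le Cu\varepsilon^2$. On $\mathcal E_1\setminus\mathcal E_2$, every arm of $U$ still has gap at most $C\varepsilon u^2$. Hence

$$\mathbb Eg(\hat x)\le Cu\varepsilon^2+C\varepsilon^{1+c}u^2+3\beta\eta+\mathbb E\ell\le C\varepsilon/u.$$

The expected sum of the gaps of all plays has the following contributions.

- The event $\mathcal E_1^c$ contributes at most $Cnu\varepsilon^2$.
- Stage 1 on $\mathcal E_1$ contributes at most $Cn\varepsilon u$.
- Stages 2 and 3 on $\mathcal E_1\setminus\mathcal E_2$ contribute at most $Cn\varepsilon^{1+c}u^2$.
- On $\mathcal E_1\cap\mathcal E_2$, the plays of Stages 2 and 3 outside tests of ordinary centers contribute at most $Cn\varepsilon^{1+c}u^2$.
- On $\mathcal E_1\cap\mathcal E_2$, Propositions 4.4 and 4.6 bound the contribution of the tests of ordinary centers by $8\beta\varepsilon C_1n+Cn\,\mathbb E\ell$.

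Each term is at most $Cn\varepsilon u$. □

### 4.4 A LOWER BOUND

The next theorem shows that neither the number of plays nor their cost in Theorem 4.1 can be reduced by more than a constant factor. We use the independent bumps of Grünewälder et al. (2010, Theorem 4.5). An extra term makes the variance constant, which lets us cover $\alpha>1$, and a standard change of measure handles the noise.

**Theorem 4.7** *There is $c_0=c_0(D,\alpha)>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, $s\ge0$ and $T\ge1$, there is a centered prior in $\mathcal P$ under which any $T$-round strategy with simple regret at most $c_0\varepsilon/u$ satisfies*

$$T\ge c_0n\qquad\text{and}\qquad\mathbb E\sum_{t=1}^T[r^*-r(x_t)]\ge c_0n\varepsilon u.$$

PROOF. Divide $X$ into $K=\lceil\varepsilon^{-2/\alpha}\rceil^D\asymp N$ equal cubes, and assign each $x$ to a cube $i(x)$ containing it. Let $\phi(x)$ be half the $\rho$-distance from $x$ to the union of the cube boundaries. In every cube, $\phi$ has the same maximum $h\in[\varepsilon/8,\varepsilon/2]$. Define $b$ by $\bar\Phi(b)=1/K$, so that $b\asymp u$.

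With independent standard normal $Y_0,\dots,Y_K$ and $R=64Tb/h\ge1$, put

$$r_0(x)=\phi(x)Y_{i(x)},\qquad r(x)=r_0(x)+\sqrt{R^2-\phi(x)^2}\;Y_0.$$

We have $|\phi(x)-\phi(y)|\le\rho(x,y)/2$. If $i(x)\ne i(y)$, we also have $\phi(x),\phi(y)\le\rho(x,y)/2$. So the increments of the two independent terms of $r$ have variances at most $\rho^2/2$ and $\rho^2/4$. Since $r$ has constant variance,

$$|k(x,x)-k(x,y)|=\tfrac12\operatorname{Var}(r(x)-r(y))\le\tfrac12\rho(x,y)^2,$$

which is (1).

A strategy for $r$ gives a randomized strategy for $r_0$, by simulating $Y_0$. The regret of any arm differs by at most $|Y_0|/R$ between the two problems. Each of the two expected regrets therefore changes by at most $h/(64b)$. It suffices to prove the two conclusions, up to constants, for $r_0$ under the assumption that its simple regret is at most $h/(32b)$.

For $1\le i\le K$, define

$$G_i=\Big\{\frac b2\le\max_{1\le l\le K,\ l\ne i}Y_l\le b\Big\},$$

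$$E_i^+=G_i\cap\{b+1/b\le Y_i\le2b\},\qquad E_i^-=G_i\cap\{-1\le Y_i\le0\}.$$

As $K\to\infty$, we have $\mathbb P(G_i)\to1/e$ and $K\,\mathbb P(b+1/b\le Y_i\le2b)\to1/e$. For small $\varepsilon_0$, it follows that $\mathbb P(E_i^+)\ge1/(8K)$ and $\mathbb P(E_i^-)\ge1/9$.

The events $E_i^+$ are disjoint. On $E_i^+$, recommending an arm outside cube $i$ costs at least $h/b$. Consequently

$$\frac1K\sum_i\mathbb P\big(i(\hat x)=i\mid E_i^+\big)\ge\frac34,\qquad\frac1K\sum_i\mathbb P\big(i(\hat x)=i\mid E_i^-\big)\le\frac9K\le\frac14.$$

Let $d_i$ be the total variation distance between the laws of the transcript, including $\hat x$, given $E_i^+$ and given $E_i^-$. The last display shows that the $d_i$ have average at least $1/2$.

Let $T_i$ count the plays in cube $i$, and let $t_i=\mathbb E[T_i\mid E_i^-]$. Under both conditionings, the variables $(Y_l)_{l\ne i}$ have the same law and are independent of $Y_i$. The two games can thus be coupled until the first play in cube $i$, which gives $d_i\le t_i$.

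If $s>0$, fix the other variables and the two values of $Y_i$. Each play in cube $i$ then adds at most $h^2(2b+1)^2/(2s^2)$ to the relative entropy, and other plays add nothing. The chain rule, convexity of relative entropy and Pinsker's inequality give

$$d_i^2\le t_i\,\frac{h^2(2b+1)^2}{4s^2}.$$

Averaging the two bounds over $i$, we find

$$\sum_i\mathbb E\big[T_i\mathbf 1_{E_i^-}\big]\ge\frac K9\max\Big\{\frac12,\ \frac{s^2}{h^2(2b+1)^2}\Big\}\ge cn.$$

The left side is at most $T$. On $E_i^-$, each play in cube $i$ has regret at least $hb/2\ge c\varepsilon u$. Both conclusions follow. □

## 5 CONCLUSIONS AND FUTURE WORK

Theorem 2.1 gives the exact order of both worst-case Bayesian regrets under a Hölder covariance, at every noise level. One search procedure attains both. For simple regret it is run for a constant fraction of the horizon. For cumulative regret it is run for about $T/\Lambda$ rounds, after which its recommendation is played.

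We have not tracked the dependence of the constants on $D$ and $\alpha$. The explicit bound of Grünewälder et al. (2010) may therefore be numerically better for exact observations and moderate $T$. Our strategy also uses the prior in detail and was designed for the analysis. We leave open whether a simpler index policy achieves the same rates, and what the exact rates are when the covariance is unknown.

## A From the scale to the horizon

PROOF OF THEOREM 2.1. Let $T_0=T$ for the simple regret and $T_0=T/\Lambda$ for the cumulative regret. Put

$$a=\min\Big\{1,\ T_0^{-1/p}+\Big(\frac{s^2}{T_0\Lambda}\Big)^{1/(p+2)}\Big\},\qquad\tilde n=a^{-p}\Big(1+\frac{s^2}{a^2\Lambda}\Big).$$

We must show that $\mathcal S_T$, respectively $\mathcal R_T/T$, has order $a/\sqrt\Lambda$. The definitions give $\tilde n\ge cT_0$, and $\tilde n\le2T_0$ if $a<1$.

We also have $\log(e/a)\asymp\Lambda$. To see this, let $T'=T/(1+s^2)$. The larger of $1/T$ and $s^2/T$ lies between $1/(2T')$ and $1/T'$. For bounded $T'$, both $a$ and $\Lambda$ are of order one. For large $T'$,

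$$(2T'\Lambda)^{-1/p}\le a\le2(\Lambda/T')^{1/(p+2)}.$$

*Upper bounds.* Take $\varepsilon=\lambda a$ with $\lambda\ge2$, and suppose first that $a\le\min\{\lambda^{-2},\varepsilon_0/\lambda\}$. Then $u^2\asymp\Lambda$ and $n\le C\lambda^{-p}T_0$, with constants independent of $\lambda$. Fix $\lambda$ so large that the strategy of Theorem 4.1 uses at most $T_0/2$ plays, and play $\hat x$ in all remaining rounds. The simple regret is at most $Ca/\sqrt\Lambda$. When $T_0=T/\Lambda$, the cumulative regret is at most

$$Cn\varepsilon u+CT\varepsilon/u\le CTa/\sqrt\Lambda.$$

If $a$ exceeds the stated threshold, then $a\asymp\Lambda\asymp1$. Always choosing a maximizer of $\mu$ costs at most $\mathbb E\operatorname{osc}f\le C$ per round, which suffices.

*Lower bounds.* Take $\varepsilon=\lambda a$ with $\lambda\le\min\{\varepsilon_0,1/e\}$. Then $c\Lambda\le u^2\le C\Lambda\log(1/\lambda)$, so

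$$n\ge c\lambda^{-p}T_0/\log(1/\lambda).$$

Fix $\lambda$ so small that $c_0n>T_0$, and use the prior of Theorem 4.7.

When $T_0=T$, every strategy has simple regret above $c_0\varepsilon/u\ge ca/\sqrt\Lambda$.

When $T_0=T/\Lambda$, let any given strategy recommend the arm played in a uniformly random round. Its simple regret is then its cumulative regret divided by $T$. By Theorem 4.7, the cumulative regret is at least

$$\min\{c_0T\varepsilon/u,\ c_0n\varepsilon u\}\ge cTa/\sqrt\Lambda.\qquad\square$$
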